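# Deterministic Sparse Fourier Transform with an $\ell_\infty$ Guarantee from $O(k^2\log n)$ Samples in Sublinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic sparse Fourier transform reads a fixed set of entries of $x\in\mathbb C^n$ and approximates the spectrum $\hat x$. For the $\ell_\infty/\ell_1$ guarantee, Li and Nakos (ICALP 2020) obtained either $O(k^2\log n)$ samples and superlinear time, or $O(k^2\log^2n)$ samples and $O(k^2\log^3n)$ time. They assume that $n$ is a power of two and that the signal-to-noise ratio is polynomially bounded. We prove the following.

1. Under the same assumptions, $O(k^2\log n)$ samples and $O(k^2\log^{2+\varepsilon}n)$ time suffice, for every fixed $\varepsilon>0$.
2. The sample bound extends to every length $n$, with time $O(k^2\log^6n)$. With time $O(k^4\log^2n)$ it also extends to every signal.
3. For $k\ge n^{\Omega(1)}$, an explicit set of $O(k^2)$ samples allows recovery of every signal in $O(k^7)$ time. This number of samples is optimal for $k\le\sqrt n$.

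All sample sets are constructed deterministically in polynomial time.

## 1 Introduction

Many signals have spectra dominated by a few coefficients. The Sparse Fourier Transform problem asks to approximate the $k$ largest of them while reading only a small part of the signal, preferably in time close to the number of entries read. Randomized algorithms achieve this with $O(k\log n)$ samples and $k\log^{O(1)}n$ time [HIKP12, IK14, Kap17]; see [CL26] for recent progress in high dimensions.

A deterministic algorithm must use one sample set for all signals. This rules out error bounds in terms of the $\ell_2$ norm of the noise [CDD09], so the $\ell_1$ norm is used instead. Iwen [Iwe10], in a continuous sampling model, and Merhi et al. [MZIC19] obtained $\ell_2/\ell_1$-type bounds with $k^2\log^{O(1)}n$ samples and time. We study a stronger requirement, which controls each coefficient separately. Write $\hat x_{-k}$ for $\hat x$ with its $k$ largest entries set to zero.

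**Definition 1.1 ($\ell_\infty/\ell_1$ guarantee).** An output $z$ meets the guarantee if
$$\|\hat x-z\|_\infty\le \tfrac1k\|\hat x_{-k}\|_1. \tag{1}$$

To our knowledge, the best algorithms for (1) are still those of Li and Nakos [LN20]. They take $n$ to be a power of two, require an estimate of $\|\hat x_{-k}\|_1$, and assume that for a constant $c$,
$$\|\hat x\|_\infty\le n^c\|\hat x_{-k}\|_1/k. \tag{2}$$
Their superlinear-time algorithm uses $O(k^2\log n)$ samples. Their sublinear-time algorithm needs a further factor of $\log n$.

**Question 1.2.** Is sublinear-time recovery possible from $O(k^2\log n)$ Fourier samples? Can it be done with fewer?

**Previous work with arbitrary linear measurements.** Nelson, Nguyen and Woodruff [NNW14] achieve (1) with $O(k^2\min\{\log n,(\log n/\log k)^2\})$ measurements and superlinear time. Li and Nakos [LN18] use $O(k^2\log n\log^*k)$ measurements and $k^6\log^{O(1)}n$ time, with a stronger tail bound. Cheraghchi and Nakos [CN20] decode $O(k^2\log n)$ measurements in nearly linear time for nonnegative vectors, but use $O(k^2\log^2n)$ for signed vectors.

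**Previous work with algebraic sample sets.** When $k$ is polynomial in the domain size, character sums give incoherent Fourier systems with $O(k^2)$ rows for special lengths [Kat89] and for real sample points [And08]. These constructions do not come with sublinear-time decoders. Morotti [Mor15] gives explicit sample sets for vector spaces over finite fields.

**Our Contribution.** We answer the first part of Question 1.2 positively, and also reduce the running time of [LN20] by almost a logarithmic factor. No estimate of the noise is needed. For $k\ge n^{\Omega(1)}$ we remove the last logarithm from the sample bound, for every $n$, with decoding time a fixed polynomial in $k$.

## 2 Technical Results

### 2.1 Preliminaries

Let $[n]=\{0,\dots,n-1\}$, $L=\log n$ and $e(\theta)=e^{2\pi\sqrt{-1}\,\theta}$. Logarithms are to base two. For real $\theta$, let $\|\theta\|$ be the distance to the nearest integer. We normalize the transform by
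$$x_t=\sum_{f\in[n]}\hat x_f\,e(ft/n),$$
with indices modulo $n$. The choice of scale and sign does not affect (1).

Complex arithmetic, comparisons, $e(\cdot)$, $\arg$, rounding, and operations on $O(\log n)$-bit integers have unit cost. The decoder is given a description of the scheme, consisting of $O(k\log n)$ numbers. In the proofs we assume that $n$ is sufficiently large and $k\le\sqrt n$. Otherwise a full FFT meets all the stated bounds.

### 2.2 Our results

| | Samples | Time | Length | Assumes (2) |
|---|---|---|---|---|
| [LN20] | $k^2\log n$ | $nk\log^2n$ | power of 2 | yes |
| [LN20] | $k^2\log^2n$ | $k^2\log^3n$ | power of 2 | yes |
| Theorem 2.1 | $k^2\log n$ | $k^2\log^{2+\varepsilon}n$ | power of 2 | yes |
| Theorem 2.2(a) | $k^2\log n$ | $k^2\log^6n$ | any | yes |
| Theorem 2.2(b) | $k^2\log n$ | $k^4\log^2n$ | any | no |
| Theorem 2.3, $k\ge n^{\Omega(1)}$ | $k^2$ | $k^7$ | any | no |

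*Table 1: Deterministic algorithms for (1), with constant factors omitted.*

**Theorem 2.1 (Main theorem, Section 5).** Fix $\varepsilon>0$ and let $n$ be a power of two. One can construct, deterministically in $\mathrm{poly}(n)$ time, a set $S\subseteq[n]$ of size $O_\varepsilon(k^2\log n)$ with the following property. For any $x\in\mathbb C^n$, given the entries of $x$ on $S$ and an integer $R\ge1$, a deterministic algorithm finds a $3k$-sparse $z$ with
$$\|\hat x-z\|_\infty\le\tfrac1k\max\{\|\hat x_{-k}\|_1,\;2^{-R}\|\hat x\|_1\}$$
in time $O_\varepsilon\big(k^2\log n\log(2k)+k^2(R\log n)^{1+\varepsilon/2}\big)$. In particular, for any fixed $c$, it achieves (1) under assumption (2) in time $O(k^2\log^{2+\varepsilon}n)$.

**Theorem 2.2 (Every length, Section 6).** For every $n$ one can construct, deterministically in $\mathrm{poly}(n)$ time, a set of $O(k^2\log n)$ samples from which a $3k$-sparse $z$ satisfying (1) is found deterministically

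(a) in time $O(k^2\log^6n)$ under assumption (2);

(b) in time $O(k^4\log^2n)$ for every $x\in\mathbb C^n$.

**Theorem 2.3 (Optimal number of samples, Section 6).** For every $n$ and $k\ge2$ there is an explicit set of $2^{O(\log n/\log k)}k^2$ samples from which a $3k$-sparse $z$ satisfying (1) is found deterministically for every $x\in\mathbb C^n$. The time is $2^{O(\log n/\log k)}\cdot O(k^7)$, including the construction of the set. For $k\ge n^\alpha$ with $\alpha>0$ fixed, these bounds are $O_\alpha(k^2)$ and $O_\alpha(k^7)$.

The last running time is sublinear when $k=o(n^{1/7})$. The constants in all three theorems are large, and we have not optimized them.

**Remark 2.4 (Lower bound).** Suppose that a scheme with sample set $S$ achieves (1) for all $x$. It outputs $0$ when all samples vanish, so $\|\hat x\|_\infty\le\|\hat x\|_1/k$ on the kernel of the sampling map. By Hahn–Banach, every standard basis vector is within $1/k$ in $\ell_\infty$ of the span of the sampled rows. Taking real parts gives a matrix of rank at most $2|S|$ that is entrywise within $1/k$ of the identity. For $5\le k\le\sqrt n$, such a matrix has rank $\Omega(k^2\log n/\log k)$ [Alo09]. Thus the sample bound of Theorem 2.3 is optimal for $n^\alpha\le k\le\sqrt n$, and that of Theorem 2.2(b) is within $O(\log k)$ of optimal for $5\le k\le\sqrt n$.

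## 3 Overview

**The extra logarithm.** Li and Nakos hash the spectrum $O(k\log n)$ times into $O(k)$ buckets, so that any two frequencies collide $O(\log n)$ times. To identify the frequency in a bucket, they measure that bucket at $\log n$ time shifts. We keep their collision condition but use only $O(1)$ shifts per hashing. A bucket now reveals only $O(1)$ bits. We must therefore combine buckets from $\Theta(\log n)$ hashings without knowing which ones belong together.

**Correlated hashings.** We arrange the hashings into $O(k)$ *groups* of $\Theta(\log n)$, and divide each group into *blocks* of $\Theta(\log\log n)$. A group shares an outer filter, which leaves only $O(\log n)$ inner buckets per outer bucket. Within a block, one short *label* determines all the inner buckets of a frequency, so we can try every label. Lemma 5.3 shows that these correlations preserve the exponential moment bound behind the collision condition. We then derandomize by conditional expectations, as in [PR08, LN20].

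**Linking the blocks.** For the correct label, the phases measured in a block reveal a residue of the frequency and its labels in a few neighbouring blocks. Two-layer hashing with links along an expander is due to Gilbert, Li, Porat and Strauss [GLPS17]. Decoding such links by clustering is due to Larsen, Nelson, Nguyen and Thorup [LNNT16], and the two were combined in [LN18]. Those papers may design the measurements freely, whereas our links are carried by time shifts. We cluster one coordinate at a time in a product of small expanders, which takes nearly linear time.

**Delayed subtraction.** The outer loop is iterative hard thresholding [BD09]. Subtracting each new approximation from all buckets would be too slow. Since the outer filter decays rapidly, distant buckets tolerate an old approximation, and we update them less often.

**Changing the group.** Windowing the signal moves its spectrum to another group without increasing the $\ell_1$ norm; a related reduction by Gaussian filtering appears in [MZIC19]. Theorem 2.2 moves to a cyclic group of order a power of two. Theorem 2.3 moves to $\mathbb F_p^D$, where Fourier samples give Reed–Solomon measurements [DeV07] and Sudan's algorithm [Sud97] applies. Assumption (2) is removed by greedy selection with exact refitting, in the spirit of [Tro04, CL26].

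## 4 Technical Toolkit

### 4.1 Hash Functions

For real $b>0$ define the collision weight $\kappa_b(\theta)=\min\{1,(b\|\theta\|)^{-2}\}$.

**Lemma 4.1.** Let $n$ be a power of two, $f\not\equiv0\pmod n$, and $\sigma$ a uniformly random odd element of $[n]$. Then $\mathbf E\,\kappa_b(\sigma f/n)\le8/b$.

*Proof.* Modulo one, $\sigma f/n$ is uniform on the odd multiples of $2^{-i}$ for some $i\ge1$. Hence $\Pr[\|\sigma f/n\|\le t]\le4t$, and the expectation is at most $\int_0^1 4/(b\sqrt v)\,dv=8/b$. ∎

### 4.2 Filter Functions

For an integer $b\ge1$, the normalized Fejér kernel is
$$F_b(\theta)=\frac{\sin^2(\pi b\theta)}{b^2\sin^2(\pi\theta)}=\frac1b\sum_{|t|<b}\Big(1-\frac{|t|}b\Big)e(t\theta).$$
The two formulas give the following standard properties, where $\|\theta'\|\le1/(2b)$:
$$0\le F_b(\theta)\le\kappa_{2b}(\theta),\qquad F_b(\theta+\theta')\le\kappa_b(\theta), \tag{3}$$
$$F_b(\theta)\ge1-4b^2\|\theta\|^2,\qquad F_b(\theta')\ge\tfrac13,\qquad \sum_{v\in[b]}F_b(\theta-v/b)=1. \tag{4}$$

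Our outer filter is a product in the manner of Ingham [Ing34]. Fix $0<\delta\le1/10$ and a power of two $b$, and put
$$\nu_i=2^{\lfloor(1-\delta)i\rfloor},\qquad K=\prod_{i=0}^{\log b}(F_{b/2^i})^{\nu_i}.$$
We say that $\theta$ lies in *ring* $i$ if $i=\lfloor\log\max\{1,b\|\theta\|\}\rfloor$.

**Lemma 4.2.** The trigonometric polynomial $K$ has degree $O(b/\delta)$ and can be evaluated in time $O(\log 2b)$. It satisfies $0\le K\le F_b$ everywhere, $K\ge1/2$ for $\|\theta\|\le1/(8b)$, and $K\le4^{-\nu_i}F_b$ on ring $i\ge1$.

*Proof.* The degree is at most $b\sum_i2^{-\delta i}$. Since $\nu_{i+1}/\nu_i\in\{1,2\}$, the product can be formed from the last factor backwards with at most one squaring per factor. For $\|\theta\|\le1/(8b)$, (4) gives $K\ge1-\sum_i\nu_i4^{-i}/16\ge7/8$. On ring $i\ge1$, (3) gives $F_{b/2^i}\le1/4$. ∎

### 4.3 Formulas for Estimation

For any trigonometric polynomial $P(\theta)=\sum_{|t|\le b}P_t\,e(t\theta)$,
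$$\sum_f\hat x_f\,P(\sigma f/n-\beta)\,e(af/n)=\sum_{|t|\le b}P_t\,e(-t\beta)\,x_{a+\sigma t}. \tag{5}$$
One FFT evaluates this at all multiples $\beta$ of $1/Q$ in time $O(b+Q\log Q)$.

In the other direction we use standard fast polynomial arithmetic.

**Lemma 4.3.** A signal with $N$ given nonzero Fourier coefficients can be evaluated on an arithmetic progression of length $b$ in time $O((N+b)\log^2 2b)$.

*Proof.* The values are the first $b$ power series coefficients of a sum of $N$ fractions $a_f/(1-\omega_fX)$. Add the fractions in batches of $b$ by a product tree, and perform one power series division per batch. ∎

The next two lemmas recover a point of $\mathbb R/\mathbb Z$ from its multiples. Errors are measured in $\|\cdot\|$.

**Lemma 4.4.** Let $A\ge2$ be an integer and $\eta\le1/(4A)$. Given $A^i\theta$ to within $\eta$ for $0\le i\le I$, one can find $\theta$ to within $\eta A^{-I}$ in time $O(I+1)$.

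*Proof.* Suppose $\theta$ is known to within $\eta A^{1-i}\le A^{-i}/4$. The $i$-th value places $\theta$ within $\eta A^{-i}\le A^{-i}/8$ of a point in a known translate of $A^{-i}\mathbb Z$. That point must be the one nearest to the current estimate. ∎

**Lemma 4.5.** Let $\ell$ be sufficiently large and $A=2^{\lfloor\ell/100\rfloor}$. In time $2^{O(\ell^2)}$ one can find integers $\chi_j$, $j\in[\ell]$, with the following property. Given numbers $\phi_j$ with $\|\phi_j-\chi_j\theta\|\le1/100$ for all but at most $\ell/10$ indices, one can find $\theta$ to within $1/(4A)$ in time $O(A\ell)$.

*Proof.* Draw the $\chi_j$ independently and uniformly from $[40A]$. If $\|\psi\|\ge1/(8A)$, then $|\mathbf E\,e(\chi_j\psi)|\le1/10$. This forces $\Pr[\|\chi_j\psi\|\ge1/8]\ge1/3$, because $\frac23\cos\frac\pi4-\frac13>\frac1{10}$. By Hoeffding's inequality, at least $\ell/4$ indices have $\|\chi_j\psi\|\ge1/8$, except with probability $e^{-\ell/72}$.

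Since $4000Ae^{-\ell/72}<1$, some choice works for all such $\psi$ on the grid of spacing $1/(4000A)$. We find it by exhaustive search. Rounding to the grid changes $\chi_j\psi$ by at most $1/100$. Hence every $\psi$ with $\|\psi\|\ge1/(4A)$ has $\|\chi_j\psi\|\ge1/10$ for at least $\ell/4$ indices.

To decode, return any grid point $\theta'$ with $\|\phi_j-\chi_j\theta'\|\le1/50$ for all but at most $\ell/10$ indices. The grid point nearest to $\theta$ qualifies. Any qualifying point has $\|\chi_j(\theta-\theta')\|\le3/100$ for all but at most $\ell/5$ indices, so $\|\theta-\theta'\|<1/(4A)$. ∎

For the analysis, put $\mu=\|\hat x_{-k}\|_1$ and $\mu_t=\max\{\mu,2^{-t}\|\hat x\|_1\}$. The algorithms do not know these numbers.

**Lemma 4.6.** Suppose $\|\hat x-v\|_\infty\le\mu_t/(25k)$, and let $z$ keep the $3k$ largest entries of $v$. Then $\|\hat x-z\|_1\le2\mu_{t+1}$ and $\|\hat x-z\|_\infty\le\mu_{t+1}/k$.

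*Proof.* Put $\eta=\mu_t/(25k)\le2\mu_{t+1}/(25k)$. Let $W$ and $W^*$ index the $3k$ largest entries of $v$ and $\hat x$, respectively. Match $W^*\setminus W$ with $W\setminus W^*$. Each entry of $\hat x$ in the first set exceeds its partner by at most $2\eta$ in magnitude. The entries outside $W^*$ have magnitude at most $\mu/(2k)$ and total magnitude at most $\mu$. On $W$ the error is at most $\eta$. Therefore $\|\hat x-z\|_1\le\mu+9k\eta$ and $\|\hat x-z\|_\infty\le\mu/(2k)+2\eta$. ∎

### 4.4 Linking

Fix an integer $h\ge1$ and put $\lambda=1/(30000h)$. Let $H$ be a simple $\Delta$-regular graph on $[m]$, with $\Delta\le\lambda^{-3}$, whose nontrivial eigenvalues have magnitude at most $\lambda\Delta$. For every large $m_0$, the non-bipartite Ramanujan graphs of [LPS88] provide an explicit such graph with $m_0\le m\le2m_0$.

The elements of $V=[m]^h$ are called *blocks*. Write $u\sim v$ if $u$ and $v$ differ in exactly one coordinate and their values there are adjacent in $H$.

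A *link graph* has vertex set $V\times[Q]$. Its edges run only between adjacent blocks, and the edges between any two blocks form a matching. A *thread* is a set of at least $(1-\lambda^h)|V|$ vertices in distinct blocks, any two of which are joined whenever their blocks are adjacent.

**Lemma 4.7 (Appendix A).** Given a link graph, one can deterministically find at most $2Q$ sets, each with at most one vertex per block, such that every thread shares at least $0.9|V|$ vertices with one of them. The time is $O_h(Q|V|m^{C})$ for an absolute constant $C$.

## 5 Sublinear-Time Algorithm

Let $n$ be a power of two and fix $0<\delta\le1/10$. Implied constants may depend on $\delta$, except for the $O(\delta)$ terms in exponents. We use Section 4.4 with $h=\lceil1/\delta\rceil$ and $m_0=\lceil(L/\log L)^{1/h}\rceil$.

| Notation | Meaning |
|---|---|
| $B=\Theta(k)$, a power of two | number of groups |
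| $s=m^h$, so $L/\log L\le s=O(L/\log L)$ | blocks per group |
| $\ell=\lceil\delta\log L\rceil$ | hashings per block |
| $d=s\ell=\Theta(L)$ | hashings per group |
| $B_1=\min\{B,2^{\lceil\log d\rceil}\}$, $B_0=B/B_1$ | inner and outer filter parameters |
| $q=8^\ell=O(L^{3\delta})$ | size of the short multipliers |
| $Q=16qB_1=O(L^{1.3})$ | labels per block |

*Table 2: Notation for this section.*

Each group $g\in[B]$ has an odd multiplier $\sigma_g\in[n]$. Each of its blocks $u\in V$ has an odd multiplier $\tau_{g,u}\in[n]$ and odd integers $c_{g,u,j}\in(q,2q)$, $j\in[\ell]$. We require that, for every $f\not\equiv0\pmod n$,
$$X(f):=\sum_{g\in[B]}\kappa_{B_0}(\sigma_gf/n)\sum_{u\in V}\sum_{j\in[\ell]}\kappa_{B_1}(c_{g,u,j}\tau_{g,u}f/n)\le C_1d, \tag{6}$$
where $C_1$ depends only on $\delta$. We first analyze the algorithm under this condition and then construct the multipliers.

### 5.1 Decoding within a group

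Fix a group and omit the subscript $g$. For a signal $y\in\mathbb C^n$ define the bucket values and their noise bounds by
$$U_{u,j}(\beta,a)=\sum_f\hat y_f\,F_{B_1}(c_{u,j}\tau_uf/n-\beta)\,e(af/n),$$
$$N_{u,j}(f)=\sum_{f'\ne f}|\hat y_{f'}|\,\kappa_{B_1}\big(c_{u,j}\tau_u(f'-f)/n\big).$$
If $\|c_{u,j}\tau_uf/n-\beta\|\le1/(8B_1)$, then (3) and (4) give
$$\big|U_{u,j}(\beta,a)-\varphi\,\hat y_f\,e(af/n)\big|\le N_{u,j}(f),\qquad \varphi=F_{B_1}(c_{u,j}\tau_uf/n-\beta)\ge\tfrac12. \tag{7}$$

Assign distinct primes $p_u\in[L^2,2L^2]$ to the blocks. The *queries* of block $u$ are the $O(1)$ integers
$$1,\qquad\lfloor n/p_u\rfloor,\qquad\tau_v\quad(v\sim u).$$
Take $A$ and $\chi_j$ from Lemma 4.5, and let $I=O(1)$ be the least integer with $A^I\ge L^3$. The *shifts* of hashing $(u,j)$ are $0$ and all $\chi_jA^ia$, where $a$ is a query of $u$ and $0\le i\le I$.

By (5), computing $U_{u,j}$ at one shift requires $y$ only on a progression of length less than $2B_1$. Let $T$ be the union of these $O(d)$ progressions, and put $c_*=\lambda^h/2000$.

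**Lemma 5.1.** From the entries of $y$ on $T$, one can compute in time $O(B_1L^{1+O(\delta)})$ a list of $O(Q)$ frequencies that contains every $f$ with
$$\sum_{u,j}N_{u,j}(f)<c_*d\,|\hat y_f|.$$

*Proof.* Fix such an $f$ for the analysis. Call a block $u$ *good* if $N_{u,j}(f)\le|\hat y_f|/100$ for all but at most $\ell/10$ indices $j$. A bad block contributes more than $\ell|\hat y_f|/1000$ to the sum, so at most $\lambda^hs/2$ blocks are bad.

*Answering the queries.* Tabulate each $U_{u,j}$ at all its shifts and all multiples of $1/Q$. For each $(u,\alpha)\in V\times[Q]$, each query $a$ of $u$, and each $0\le i\le I$, apply Lemma 4.5 to
$$\phi_j=\frac1{2\pi}\arg\frac{U_{u,j}(c_{u,j}\alpha/Q,\;\chi_jA^ia)}{U_{u,j}(c_{u,j}\alpha/Q,\;0)}.$$
Combine the results over $i$ by Lemma 4.4 into an answer $\psi_{u,\alpha}(a)\in\mathbb R/\mathbb Z$. If any step is undefined, use an arbitrary value for that step.

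Suppose $u$ is good and $\|\tau_uf/n-\alpha/Q\|\le1/Q$. Then (7) applies, since $2q/Q=1/(8B_1)$. For all but at most $\ell/10$ indices, the numerator and denominator have relative error at most $1/50$. For those indices, $\|\phi_j-\chi_jA^iaf/n\|\le\arcsin(1/50)/\pi<1/100$. Hence
$$\|\psi_{u,\alpha}(a)-af/n\|\le L^{-3}\quad\text{for every query $a$ of $u$.} \tag{8}$$

*Linking.* Let $J=\lceil2\lambda^{-h}\rceil$. For each offset $\zeta\in\{0,1/J,\dots,(J-1)/J\}$, define $\mathrm{lab}(\theta)=\lfloor Q\theta+\zeta\rfloor\bmod Q$. For $u\sim v$, join $(u,\alpha)$ to $(v,\alpha')$ if
$$\mathrm{lab}(\psi_{u,\alpha}(\tau_v))=\alpha'\quad\text{and}\quad\mathrm{lab}(\psi_{v,\alpha'}(\tau_u))=\alpha.$$
This is a link graph, and we apply Lemma 4.7 to it.

Call $u$ *borderline* if $\|Q\tau_uf/n+\zeta\|<1/(2J)$. Each block is borderline for at most one offset, so some offset has at most $\lambda^hs/2$ borderline blocks. For that offset, consider the vertices $(u,\mathrm{lab}(\tau_uf/n))$ with $u$ good and not borderline. They satisfy (8). Since $QL^{-3}<1/(2J)$, they compute one another's labels exactly and form a thread. Thus one of the sets found contains at least $0.9s$ vertices satisfying (8).

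*Reading residues.* Process every set found, once for each $o\in\{0,1/2\}$, representing the answers $\psi_{u,\alpha}(1)$ in $[o,o+1)$. For one value of $o$ there is $\tilde f\in\{f,f+n\}$ with $\tilde f/n\in[o+1/4,o+3/4]$. At a vertex satisfying (8), the number
$$\psi_{u,\alpha}(\lfloor n/p_u\rfloor)+\big(n/p_u-\lfloor n/p_u\rfloor\big)\,\psi_{u,\alpha}(1)$$
is then within $2L^{-3}<1/(2p_u)$ of $\tilde f/p_u$ modulo one. Rounding gives $\tilde f\bmod p_u$. Assign residue $0$ to blocks missing from the set. At most $s/10$ residues are wrong.

*Correcting the residues.* We use continued fractions, following [Man76, GRS00]. Let $P=\prod_up_u$, so that $n^2\le L^{2s}\le P\le n^{O(1)}$. Let $Z\in[P]$ have the computed residues. The product $E$ of the primes with wrong residues is at most $(2L^2)^{s/10}\le P^{1/5}$. We have $Z-\tilde f=wP/E$ for an integer $w$, and
$$|Z/P-w/E|=\tilde f/P<2P^{-1/2}<\tfrac12P^{-2/5}.$$
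At most one fraction with denominator at most $P^{1/5}$ is within $\frac12P^{-2/5}$ of $Z/P$. By Legendre's theorem, it is a convergent of $Z/P$. Euclid's algorithm finds it in $O(L)$ operations, and we list $(Z-Pw/E)\bmod n=f$. An attempt that yields no such fraction, or no integer, lists nothing.

*Time.* The tables cost $O(dQ\log Q)$, the queries $O(dQA)$, linking $O(Qsm^C)$, and the residues $O(QL)$. Each term is $O(B_1L^{1+O(\delta)})$. ∎

### 5.2 Proof of correctness assuming (6)

Let $K$ be the filter of Lemma 4.2 with $b=B_0$, and let $T_g$ be the set $T$ of group $g$. The sample set is
$$S=\{a+\sigma_gt\bmod n:\ g\in[B],\ a\in T_g,\ |t|\le\deg K\}. \tag{9}$$
An *outer bucket* is a multiple $\beta$ of $1/(4B_0)$ in $[0,1)$.

The algorithm computes approximations $z^{(0)}=0,z^{(1)},\dots,z^{(R)}$. Write $r^{(t)}=\hat x-z^{(t)}$ and $t_i=\nu_i\lfloor t/\nu_i\rfloor$. In round $t$, for every $g$ and $\beta$, it stores the entries on $T_g$ of the signal $y_{g,\beta}$ defined by
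$$(\hat y_{g,\beta})_f=K(\sigma_gf/n-\beta)\,r^{(t_i)}_f,\qquad\text{where $i$ is the ring of }\sigma_gf/n-\beta. \tag{10}$$
Ring $0$ sees the current residual, while ring $i$ is refreshed every $\nu_i$ rounds. For $t=0$, these entries are computed from the samples by (5).

**Algorithm 1.** For $t=0,\dots,R-1$ do the following, and then return $z^{(R)}$.

1. *Locate.* Apply Lemma 5.1 to every $y_{g,\beta}$, and merge the lists within each group. Keep the frequencies listed by more than half of the groups.
2. *Estimate.* For each kept $f$ and each $(g,u,j)$, take the outer bucket $\beta$ nearest to $\sigma_gf/n$ and the multiple $\beta'$ of $1/Q$ nearest to $c_{g,u,j}\tau_{g,u}f/n$. Divide the value $U_{u,j}(\beta',0)$ of $y_{g,\beta}$ by $\varphi\,K(\sigma_gf/n-\beta)$, with $\varphi$ as in (7) for $\beta'$. Let $E_f$ be the average of these $Bd$ numbers.
3. *Threshold.* Add $E_f$ to coordinate $f$ of $z^{(t)}$ for each kept $f$. Let $z^{(t+1)}$ keep the $3k$ largest entries of the result.
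4. *Refresh.* For every ring $i$ with $\nu_i\mid t+1$, subtract from each stored signal the ring-$i$ contribution of $z^{(t+1)}-z^{(t+1-\nu_i)}$. This establishes (10) for round $t+1$.

Put $\gamma=4C_1/(c_*B)$, and define, with absolute values taken entrywise,
$$\rho=|r^{(t)}|+\sum_{i\ge1}4^{-\nu_i}|r^{(t_i)}|.$$

**Lemma 5.2.** In round $t$, the formula of Step 2 satisfies $|E_f-r^{(t)}_f|\le\gamma\|\rho\|_1$ for every $f$. Step 1 keeps every $f$ with $|r^{(t)}_f|>\gamma\|\rho\|_1$. In round $0$, both statements also hold with $\rho=|\hat x|$.

*Proof.* Fix $f$. In each group consider $y=y_{g,\beta}$ with $\beta$ nearest to $\sigma_gf/n$. By (10), Lemma 4.2 and (3),
$$|\hat y_f|\ge\tfrac12|r_f^{(t)}|,\qquad|\hat y_{f'}|\le\rho_{f'}\,\kappa_{B_0}(\sigma_g(f'-f)/n).$$
In round $0$ this also holds with $\rho=|\hat x|$. Let $N_g=\sum_{u,j}N_{u,j}(f)$ for this signal. Condition (6) gives
$$\sum_gN_g\le\sum_{f'\ne f}\rho_{f'}X(f'-f)\le C_1d\,\|\rho\|_1.$$
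The divisors in Step 2 are at least $1/4$, so (7) bounds the estimation error by $4C_1\|\rho\|_1/B\le\gamma\|\rho\|_1$.

A group can miss $f$ only if $N_g\ge c_*d|r_f^{(t)}|/2$. When $|r_f^{(t)}|>\gamma\|\rho\|_1$, fewer than $B/2$ groups satisfy this inequality. ∎

Choose $B$ to be the least power of two for which $\gamma\le1/(100k)$. We show by induction that $\|r^{(t)}\|_1\le2\mu_t$. This is clear for $t=0$.

Suppose it holds up to round $t$. Since $t-t_i\le\nu_i-1$, we have $\|r^{(t_i)}\|_1\le2^{\nu_i}\mu_t$. The sequence $\nu_i$ takes each power of two at most twice, so $\sum_{i\ge1}2^{-\nu_i}\le2$. Hence $\|\rho\|_1\le4\mu_t$.

By Lemma 5.2, the vector thresholded in Step 3 is within $\mu_t/(25k)$ of $\hat x$ in every coordinate. Lemma 4.6 completes the induction and gives
$$\|\hat x-z^{(R)}\|_\infty\le\mu_R/k. \tag{11}$$

### 5.3 Choosing the hash functions

First draw all multipliers independently and uniformly from their ranges. The hashings in a block share $\tau_{g,u}$, so their collisions are dependent. The next lemma shows that they still obey the exponential moment bound of independent hashings, up to a constant in the exponent.

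**Lemma 5.3.** Fix $f\not\equiv0\pmod n$ and a block with random multipliers $\tau$ and $c_j$, $j\in[\ell]$. Let $Y=\sum_j\kappa_{B_1}(c_j\tau f/n)$. Then $\mathbf E\,e^Y\le e^{C_2\ell/B_1}$ for an absolute constant $C_2$.

*Proof.* Put $\psi=\tau f/n$ and $v_j=\kappa_{B_1}(c_j\psi)\in[0,1]$. Telescope the product $e^Y=\prod_je^{v_j}$ in increasing order of the $v_j$. Since $e^v-1\le2v$ on $[0,1]$,
$$e^Y-1\le2\sum_jv_jW_j,\qquad W_j=\exp\Big(\sum_{i\ne j}\min\{v_i,v_j\}\Big). \tag{12}$$

Fix $j$ and condition on $\psi$ and $c_j$. Let $a/b$, in lowest terms, be the multiple of $1/c_j$ nearest to $\psi$. Then $b$ is odd, $b<2q$, and $|\psi-a/b|=\|c_j\psi\|/c_j$. Since $c_i<2c_j$,
$$\|c_ia/b\|\le\|c_i\psi\|+2\|c_j\psi\|,\qquad\text{so}\qquad\min\{v_i,v_j\}\le\kappa_{B_1/3}(c_ia/b).$$
For $i\ne j$, the multiplier $c_i$ is uniform on $q/2$ consecutive odd integers. Hence $c_ia$ takes each residue modulo $b$ with probability at most $1/b+2/q\le5/b$. Comparison with an integral gives $\sum_{w\in[b]}\kappa_{B_1/3}(w/b)\le1+12b/B_1$. The conditional mean of $\min\{v_i,v_j\}$ is therefore at most $5/b+60/B_1$. If $b\ge\ell$, independence of the $c_i$ yields
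$$\mathbf E[W_j\mid\psi,c_j]\le e^{10+120\ell/B_1}.$$

If $b<\ell$, we use $W_j\le e^\ell$. In this case $\|b\psi\|\le b\|c_j\psi\|/q$ gives $v_j\le\kappa_{B_1q/b}(b\psi)$. Summing over all odd $b'<\ell$ and applying Lemma 4.1 to $b'f\not\equiv0$, we get
$$\mathbf E[v_j\mathbf 1_{b<\ell}]\le\sum_{b'<\ell,\ b'\text{ odd}}\mathbf E\,\kappa_{B_1q/b'}(b'\psi)\le\frac{8\ell^2}{B_1q}\le\frac{8e^{-\ell}}{B_1}.$$

Lemma 4.1 also gives $\mathbf E\,v_j\le8/B_1$. Substituting both cases in (12),
$$\mathbf E\,e^Y\le1+\frac{16\ell}{B_1}\big(e^{10+120\ell/B_1}+1\big)\le\exp\big((32e^{10}+120)\,\ell/B_1\big).\qquad∎$$

**Lemma 5.4.** Multipliers satisfying (6), with $C_1$ independent of $B$, can be found deterministically in $\mathrm{poly}(n)$ time.

*Proof.* Let $X_g$ be the term of group $g$ in $X(f)$. If $B_0=1$, independence of the blocks gives $\mathbf E\,e^{X_g}\le e^{C_2d/B}$. Otherwise $B_1\ge d$. Convexity gives $e^{vZ}\le1+v(e^Z-1)$ for $v\in[0,1]$, so Lemmas 4.1 and 5.3 imply
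$$\mathbf E\,e^{X_g}\le1+\frac8{B_0}\big(e^{C_2d/B_1}-1\big)\le1+\frac{8e^{C_2}d}B.$$
There are $B$ independent groups. Thus $\Phi=\sum_{f\ne0}e^{X(f)}$ has expectation at most $n\exp(8e^{C_2}d)$.

Fix the $\sigma_g$, then the $\tau_{g,u}$, then the $c_{g,u,j}$, one at a time, always minimizing the conditional expectation of $\Phi$. For each $f$, that expectation factors over groups. Given $\sigma_g$ it factors over blocks, and given also $\tau_{g,u}$ it factors over $j$. It can therefore be computed in polynomial time. Computing with a sufficiently small inverse-polynomial relative error loses at most a factor of two overall.

At the end, $X(f)\le\ln(2n)+8e^{C_2}d$ for all $f\ne0$. Since $d\ge\delta L$, this is (6). ∎

### 5.4 Putting the Pieces Together

*Proof of Theorem 2.1.* Lemma 5.4 constructs the scheme, and (11) is the error bound. The search in Lemma 4.5 takes time $2^{O(\ell^2)}=n^{o(1)}$.

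**Number of Measurements.** By (9), $|S|=O(B\cdot dB_1\cdot B_0)=O(k^2L)$.

**Running Time.** Initialization by FFT costs $O(k^2L\log 2k)$. Step 1 makes $4BB_0$ calls to Lemma 5.1 and sorts $O(B^2q)$ frequencies. Each group lists $O(Bq)$ frequencies, so $O(Bq)$ are kept. Each of these is estimated in time $O(BL)$ from the existing tables. Steps 1–3 thus cost $O(k^2L^{1+O(\delta)})$ per round.

A refresh of ring $i$ involves at most $6k$ frequencies. In each group, each of them lies in ring $i$ of $O(2^i)$ outer buckets. Recall that $T_g$ consists of $O(d)$ progressions of length $O(B_1)=O(L)$. By Lemmas 4.2 and 4.3, the refresh costs $O(2^ik^2L\log^2L)$ over all groups. Ring $i$ is refreshed $\lfloor R/\nu_i\rfloor$ times, and
$$\sum_{i:\,\nu_i\le R}\frac{2^iR}{\nu_i}\le2R\sum_{i:\,2^{(1-\delta)i}\le2R}2^{\delta i}=O(R^{1+2\delta}).$$
The total time is $O(k^2L\log2k+k^2(RL)^{1+O(\delta)})$. Take $\delta$ small enough in terms of $\varepsilon$.

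Under (2) we have $\|\hat x\|_1\le(n^c+1)\mu$, so $R=\lceil cL\rceil+1$ gives $\mu_R=\mu$. ∎

## 6 Arbitrary Lengths and Arbitrary Signals

We now also consider signals on $\mathbb Z_p^D$, written $y_v=\sum_\xi\hat y_\xi\,e(\xi\cdot v/p)$. The integer $p$ need not be prime.

**Definition 6.1.** A *$(\gamma,M,\mathcal T)$-sketch* consists of at most $M$ sample positions together with the following, valid for every signal $y$.

- For each frequency $f$, a linear function $E_f$ of the samples, computable in time $O(M)$, with $|E_f-\hat y_f|\le\gamma\|\hat y\|_1$.
- A *locator*, running in time $\mathcal T$, that lists frequencies with their estimates $E_f$. The list includes every $f$ with $|\hat y_f|>\gamma\|\hat y\|_1$.

By Lemma 5.2, round $0$ of Algorithm 1 is a sketch when $n$ is a power of two. For any $\gamma=\Theta(1/k)$, a suitable $B$ and a small fixed $\delta$ give $M=O(k^2L)$ and $\mathcal T=O(k^2L^2)$. A single $E_f$ is computed in time $O(M)$ by applying (5) directly.

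### 6.1 Changing the group

**Lemma 6.2.** Let $0<\gamma<1$ and $\gamma'=3^{-D}\gamma/2$. Suppose an integer $b\ge2$ satisfies $b^D\ge n$ and $(2b/p)^2\le\gamma'$. Then a $(\gamma',M,\mathcal T)$-sketch on $\mathbb Z_p^D$ gives a $(\gamma,\,D2^DM,\,O(D\mathcal T+D2^DM))$-sketch on $\mathbb Z_n$.

*Proof.* Define
$$y_v=\sum_{\substack{t\in\mathbb Z^D,\ |t_i|<p\\ t\equiv v\ (\mathrm{mod}\ p)}}\ \prod_{i\in[D]}\Big(1-\frac{|t_i|}p\Big)\;x_{t_0+bt_1+\dots+b^{D-1}t_{D-1}}.$$
Each entry of $y$ uses at most $2^D$ entries of $x$. Taking Fourier transforms gives
$$\hat y=\Pi\hat x,\qquad\Pi_{\xi,f}=\prod_{i\in[D]}F_p(b^if/n-\xi_i/p).$$
By (4), the columns of $\Pi$ are probability vectors, so $\|\hat y\|_1\le\|\hat x\|_1$. Let $\xi(f)_i/p$ be the multiple of $1/p$ nearest to $b^if/n$. Then $\pi_f:=\Pi_{\xi(f),f}\ge3^{-D}$.

Let $f'\ne f$ and $\theta=(f'-f)/n$. Some $i\in[D]$ has $\|b^i\theta\|\ge1/(2b)$, since otherwise $\|b^D\theta\|=b^D\|\theta\|\ge1$. By (3), $\Pi_{\xi(f),f'}\le(2b/p)^2\le\gamma'$. Therefore
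$$|\hat y_{\xi(f)}-\pi_f\hat x_f|\le\gamma'\|\hat x\|_1.$$
Estimate $\hat x_f$ by $E_{\xi(f)}/\pi_f$. The error is at most $2\gamma'3^D\|\hat x\|_1=\gamma\|\hat x\|_1$.

If $|\hat x_f|>\gamma\|\hat x\|_1$, then $|\hat y_{\xi(f)}|>\gamma'\|\hat y\|_1$, so $\xi(f)$ is listed. The hypotheses imply $p\ge4b$. Lemma 4.4 therefore recovers $f/n$ from $\xi(f)$ to within $b^{1-D}/(2p)<1/(2n)$, which determines $f$. We apply this decoding to every listed $\xi$. ∎

### 6.2 Removing the signal-to-noise assumption

**Lemma 6.3.** A $(\gamma,M,\mathcal T)$-sketch on $\mathbb Z_n$ with $\gamma\le1/(20k)$ yields, for every $x$, a $3k$-sparse $z$ satisfying (1) in time $O(k\mathcal T+k^2M+k^4)$.

*Proof.* View each $E_f$ as a linear function of the spectrum. For a set $W$ with $|W|\le3k$, the *fit* on $W$ is the vector $z$ supported on $W$ with $E_f(\hat x-z)=0$ for all $f\in W$. The matrix of this system is entrywise within $\gamma$ of the identity, so it is invertible.

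Let $r=\hat x-z$ and $a=\max_{f\notin W}|\hat x_f|$. On $W$ we have $|r_f|\le\gamma\|r\|_1$. Hence $\|r\|_1\le3k\gamma\|r\|_1+ka+\mu$, and so
$$\gamma\|r\|_1\le(a+\mu/k)/10. \tag{13}$$

Start with $W=\emptyset$ and repeat the following $3k$ times. Compute the fit and run the locator on the residual. Among the listed frequencies outside $W$, if there are any, add to $W$ one with the largest estimate in magnitude. Finally, return the fit on $W$.

While $a>\mu/k$, (13) gives $\gamma\|r\|_1<a/5$. A frequency attaining $a$ is then listed, and the frequency added has $|\hat x_f|\ge3a/5>\mu/(2k)$. Fewer than $3k$ frequencies exceed $\mu/(2k)$, and $a$ never increases. Hence $a\le\mu/k$ at the end, and (13) gives $\|r\|_\infty\le\mu/k$.

Each repetition spends $O(kM)$ on the residual samples and the new matrix entries, $O(k^3)$ on the system, and $\mathcal T$ on the locator. ∎

### 6.3 Proof of Theorem 2.2

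Let $\gamma=1/(100k)$, and let $N$ be the least power of two with $(2n/N)^2\le\gamma/6$. Then $\log N=O(L)$. Apply Lemma 6.2, with $D=1$, $b=n$ and $p=N$, to the sketch of Section 5 at length $N$. This gives a $(\gamma,O(k^2L),O(k^2L^2))$-sketch on $\mathbb Z_n$. Part (b) follows from Lemma 6.3.

For part (a), start from $z^{(0)}=0$ and perform $R=\lceil cL\rceil+1$ rounds. In each round, run the locator on the residual, add its estimates to $z^{(t)}$, and keep the $3k$ largest entries.

Suppose that $\|\hat x-z^{(t)}\|_1\le2\mu_t$ and that each residual sample is computed to within $\mu_t/n$. Extend the sample errors by zero to a signal. Each of its Fourier coefficients has magnitude at most $\mu_t/n$. The error before thresholding is therefore at most $3\gamma\mu_t+\mu_t/n\le\mu_t/(25k)$. Lemma 4.6 continues the induction and gives (1) after $R$ rounds.

It remains to evaluate the signal with spectrum $z=z^{(t)}$ to this accuracy. Since $\|z\|_1\le3\cdot2^R\mu_t$, an error of $n^{-c-2}\|z\|_1$ suffices. Every sample position has the form $w\in\{v,v-N\}$, where $v\in[N]$ belongs to the set (9) for length $N$. That set is a union of $O(kL^2)$ progressions modulo $N$, each of length $O(k)$.

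Write $f/n=(\xi_f+\eta_f)/N$ with $\xi_f$ an integer and $|\eta_f|\le1/2$. Then
$$\sum_fz_f\,e(fw/n)=\sum_{j\ge0}\frac{(2\pi\sqrt{-1}\,w/N)^j}{j!}\sum_fz_f\,\eta_f^{\,j}\,e(\xi_fv/N).$$
The first $O(L)$ terms give the required accuracy. By Lemma 4.3, each inner sum costs $O(kL^2)$ per progression. A round thus costs $O(k^2L^5)$, and the total is $O(k^2L^6)$. ∎

### 6.4 Proof of Theorem 2.3

Put $b=\lceil\sqrt k\rceil$, $D=\lceil2\log n/\log k\rceil$, $\gamma=1/(20k)$ and $\gamma'=3^{-D}\gamma/2$. Find a prime $p\in[50D/\gamma',100D/\gamma']$ by sieving. The hypotheses of Lemma 6.2 hold. We construct a $(\gamma',p^2,O(p^6))$-sketch on $\mathbb F_p^D$.

Identify a frequency $\xi$ with the polynomial $\xi(X)=\sum_{i\in[D]}\xi_iX^i$. Sample $y$ at the points $t(1,a,\dots,a^{D-1})$ for $t,a\in\mathbb F_p$. These samples determine
$$U_a(v)=\frac1p\sum_{t\in\mathbb F_p}e(-tv/p)\,y_{t(1,a,\dots,a^{D-1})}=\sum_{\xi:\ \xi(a)=v}\hat y_\xi.$$
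Distinct polynomials of degree less than $D$ agree at fewer than $D$ points, so
$$\sum_a|U_a(\xi(a))-\hat y_\xi|\le D\|\hat y\|_1. \tag{14}$$
Thus $E_\xi=p^{-1}\sum_aU_a(\xi(a))$ has error at most $\gamma'\|\hat y\|_1$.

For each $a$, mark the $\lceil2/\gamma'\rceil$ pairs $(a,v)$ with the largest $|U_a(v)|$. Since $\sum_v|U_a(v)|\le\|\hat y\|_1$, every pair with $|U_a(v)|>\gamma'\|\hat y\|_1/2$ is marked. If $|\hat y_\xi|>\gamma'\|\hat y\|_1$, then (14) shows that $(a,\xi(a))$ is marked for all but at most $2D/\gamma'<p/2$ values of $a$.

We find all such $\xi$ by Sudan's algorithm [Sud97]. There are at most $3p/\gamma'<p^2/(16D)$ marked pairs. Gaussian elimination therefore finds, in time $O(p^6)$, a nonzero polynomial $G(X,Y)$ that vanishes on them, with $\deg_XG<p/4$ and $\deg_YG<p/(4D)$. For each $\xi$ as above, $G(X,\xi(X))$ has degree less than $p/2$ and more than $p/2$ roots, so it is zero.

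The algorithm of Roth and Ruckenstein [RR00] lists the at most $\deg_YG$ polynomials of degree less than $D$ with $G(X,\xi(X))=0$. It performs $O(D\deg_YG)$ substitutions and univariate root searches. With exhaustive search over $\mathbb F_p$, it is deterministic and takes time $O(p^4)$.

Lemmas 6.2 and 6.3 now give the theorem, since $p=2^{O(D)}k$. ∎

## 7 Open Problems and Future Direction

For growing $k=n^{o(1)}$, a factor of up to $\log k$ still separates our sample bounds from Remark 2.4. For $k=n^{\Omega(1)}$, we do not know whether $O(k^2)$ samples can be decoded in nearly quadratic time. It would also be useful to construct the set of Theorem 2.1 deterministically in time $\mathrm{poly}(k,\log n)$.

## A Proof of the Linking Lemma

We first treat a single copy of $H$. This is a form of cluster-preserving clustering [LNNT16]. The proof uses pruning as in [Upf94] and cut improvement by a minimum cut as in [AL08].

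Let $\Gamma$ be a graph whose vertices are divided into classes indexed by $[m]$. Suppose that edges run only between classes adjacent in $H$, and form a matching between any two classes. In particular, all degrees are at most $\Delta$. A set is *transversal* if it has at most one vertex per class. A *strand* is a transversal set of at least $(1-\lambda)m$ vertices, any two of which are joined whenever their classes are adjacent.

**Lemma A.1.** In time $O_\lambda(|\Gamma|m^C)$, with $C$ absolute, one can find disjoint transversal sets such that every strand shares at least $(1-3000\lambda)m$ vertices with one of them.

*Proof.* Let $\mathcal E(Z,Z')$ count ordered adjacent pairs. The expander mixing lemma [HLW06] gives
$$\mathcal E(Z,Z')\le\Delta|Z||Z'|/m+\lambda\Delta\sqrt{|Z||Z'|} \tag{15}$$
in $H$, and hence within any transversal set of $\Gamma$. An *$\eta$-core* is a nonempty transversal set in which each vertex has at least $(1-\eta)\Delta$ neighbours. We need three facts.

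(i) *Two $\eta$-cores that meet share at least $(1-2\eta-\lambda)m$ vertices.* Their intersection has minimum degree at least $(1-2\eta)\Delta$, and the claim follows from (15).

(ii) *If $\zeta<1/2$, any subset of a strand with at least $(1-\zeta)m$ vertices contains a $(2\zeta+\lambda)$-core of size at least $(1-2\zeta)m$.* Let $Z\subseteq[m]$ be the set of missing classes. Repeatedly add any class with more than $(2\zeta+\lambda)\Delta$ neighbours in the current set. If $Z$ is empty, nothing is added. Otherwise, $|Z|$ additions would give a set $Z'$ of size $2|Z|\le2\zeta m$ with $\mathcal E(Z',Z')>(2\zeta+\lambda)\Delta|Z'|$, contrary to (15). So the process stops earlier, and the remaining classes give the core.

(iii) *A $3\lambda$-core has diameter at most $2\varrho$, where $\varrho=\lceil\log m/\log(1/\lambda)\rceil$.* Let $Z$ be a nonempty subset of the core and $Z'$ its neighbourhood in the core. If $|Z'|\le m/2$, then (15) gives $(1/2-3\lambda)|Z|\le\lambda\sqrt{|Z||Z'|}$, so $|Z'|\ge|Z|/\lambda$. Every ball of radius $\varrho$ in the core therefore has more than $m/2$ vertices, and any two such balls meet.

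*Splitting.* Process separately the ball of radius $2\varrho$ about each vertex of $\Gamma$. Since $\Delta\le\lambda^{-3}$, it has $O_\lambda(m^6)$ vertices. We partition it recursively.

In a part $X$, the *sparsity* of a set $U$ with $0<|U|\le|X|/2$ is $\mathcal E(U,X\setminus U)/(\Delta|U|)$. Let $\phi$ be the minimum sparsity. The algorithmic Cheeger inequality [HLW06], applied after adding loops to make the graph regular, finds in deterministic polynomial time a set $U$ of sparsity at most $3\sqrt\phi$.

If $X$ is a single vertex, stop. If $U$ has sparsity at least $1/4$, also stop; then $\phi\ge1/144$. Otherwise, use one minimum cut computation to find $U'\subseteq X$ minimizing
$$\mathcal E(U',X\setminus U')+\tfrac\Delta4\,|U'\mathbin{\triangle}U|.$$
The value at $U$ is less than $\Delta|U|/4$, so $U'$ is neither empty nor $X$. Recurse on $U'$ and $X\setminus U'$.

This never divides a $3\lambda$-core $W\subseteq X$. Suppose it did, and let $Z$ be the smaller piece of $W$. By (15), at least $(1/2-4\lambda)\Delta|Z|$ edges join $Z$ to $W\setminus Z$. Moving $Z$ to the other side removes these edges from the cut. It adds at most $3\lambda\Delta|Z|$ edges and at most $\Delta|Z|/4$ in penalty. The objective decreases, a contradiction.

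*Cleaning.* In each final part, delete all vertices whose class occurs more than once in the part. Then repeatedly delete vertices with fewer than $(1-1000\lambda)\Delta$ remaining neighbours. Each nonempty remainder is a $1000\lambda$-core. From the cores obtained over all balls, greedily select a maximal disjoint family. The time is polynomial in the size of each ball, as required.

*Correctness.* By (ii), a strand contains a $3\lambda$-core $W$ of size at least $(1-2\lambda)m$. By (iii), $W$ lies in one of the balls, and hence in a final part $X$. At most $3\lambda\Delta|W|$ edges leave $W$. Since $\phi\ge1/144$,
$$\min\{|W|,|X\setminus W|\}\le432\lambda|W|,$$
and therefore $|X\setminus W|\le432\lambda m$.

At least $(1-434\lambda)m$ vertices of $W$ thus survive the first deletion. By (ii), they contain an $869\lambda$-core, which survives all later deletions. So some core $W'$ produced by cleaning meets $W$. By maximality, some selected core $W''$ meets $W'$.

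By (i), both $W$ and $W''$ contain more than $m/2$ vertices of $W'$, so they meet. Applying (i) once more gives $|W\cap W''|\ge(1-2001\lambda)m$. ∎

*Proof of Lemma 4.7.* An *$i$-cube* is a subset of $V$ obtained by fixing the last $h-i$ coordinates. For each cube we construct disjoint *clusters* of vertices lying in its blocks, each with at most one vertex per block. The clusters of a $0$-cube are its $Q$ single vertices.

An $(i+1)$-cube consists of $m$ subcubes, whose families of clusters we take as classes. Join two clusters in adjacent classes if more than $m^i/2$ edges of the link graph run between them. The edges between two subcubes form a matching, and a cluster has at most $m^i$ vertices. Hence a cluster is joined to at most one cluster in each adjacent class. Apply Lemma A.1, and take the union of each output set as a new cluster.

Each level has at most $Q|V|$ clusters, and its graphs can be built in linear time by radix sorting. This gives the time bound. At the top level, output the clusters of size at least $|V|/2$. Since they are disjoint, there are at most $2Q$ of them.

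Now fix a thread. Call a $0$-cube *good* if it contains a vertex of the thread, and an $(i+1)$-cube *good* if at most $\lambda m$ of its subcubes are bad. By induction, for $i\ge1$ a bad $i$-cube has more than $(\lambda m)^i$ blocks that miss the thread. Thus $V$ is good.

We claim that each good $i$-cube has a cluster containing at least
$$(1-3000\lambda)^im^i\ge0.9\,m^i$$
vertices of the thread. This is clear for $i=0$. In a good $(i+1)$-cube, choose such a cluster in each good subcube. Any two of them in adjacent classes are connected by at least $0.8\,m^i$ edges of the thread. They therefore form a strand, and Lemma A.1 proves the claim for $i+1$. The case $i=h$ is the lemma. ∎
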